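# ON THE $\Omega(d^2\log(1/\epsilon))$ COMMUNICATION COST OF DECOMPOSITION METHODS AT HIGH ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction method minimizes a sum of two convex functions by passing vectors between two subproblems. We ask how many bits must pass between the two blocks when an arbitrary randomized, interactive method is allowed. For large dimension $d$ and accuracy $\epsilon\le d^{-24}$, we prove a lower bound of order $d\log(1/\epsilon)\min\{d,\log(1/\epsilon)\}$, which holds already for two convex quadratic functions on the unit ball. For $\epsilon\le2^{-d}$ the bound is $\Omega(d^2\log(1/\epsilon))$. In that range it is optimal for quadratics, and optimal up to a factor $\log d$ for Lipschitz convex functions. This determines, at high accuracy, the power of $d$ left open by Tsitsiklis and Luo in 1987. We also show that solving a linear system split between two agents, with condition bound $\kappa\ge d^6$ and accuracy $\delta\le2^{-d}$, costs $\Theta(d^2\log\kappa+d\log(1/\delta))$ bits.

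**Key words.** alternating direction method, decomposition, communication complexity, lower bound, convex programming, linear systems

## 1. Introduction.

Decomposition methods treat the parts of an objective function separately and coordinate them by exchanging messages. We consider the basic two-block model

$$\min\{\theta_1(x)+\theta_2(y)\mid x-y=0,\ x\in\mathbb B,\ y\in\mathbb B\},\tag{1.1}$$

where $\mathbb B$ is the Euclidean unit ball of $\Re^d$, and $\theta_1,\theta_2$ are convex and 1-Lipschitz on $\mathbb B$. For (1.1), the alternating direction method (ADM) of Glowinski and Marrocco [10], with penalty $\beta>0$, is

$$x^{n+1}=\arg\min\{\theta_1(x)+\tfrac\beta2|x-y^n-\lambda^n/\beta|^2\mid x\in\mathbb B\},\tag{1.2a}$$

$$y^{n+1}=\arg\min\{\theta_2(y)+\tfrac\beta2|x^{n+1}-y-\lambda^n/\beta|^2\mid y\in\mathbb B\},\tag{1.2b}$$

$$\lambda^{n+1}=\lambda^n-\beta(x^{n+1}-y^{n+1}).\tag{1.2c}$$

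Two agents, each knowing one function, can run (1.2) by sending one vector each per iteration. This is a main reason for its use in distributed computation [4]. He and Yuan [12] proved that the averaged iterates have error $O(1/n)$, without smoothness or conditioning assumptions. Under this guarantee, each further binary digit of accuracy doubles the number of iterations. It is natural to ask whether a better scheme could obtain each digit for the price of a few vectors, uniformly over all problems.

Tsitsiklis and Luo [16] studied this question by counting the bits exchanged to reach objective error $\epsilon$. They proved a lower bound of order $d\log(1/\epsilon)$, whereas their cutting plane protocol has a cost quadratic in $d$. They obtained a quadratic lower bound only for a restricted class of protocols. The cutting plane bound is $O(d^2\log d\,\log(d/\epsilon))$ in the form given by Vempala, Wang, and Woodruff [17].

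Later lower bounds for unrestricted protocols cover randomization and many agents, but remain essentially linear in $d$; see [1, 9]. Quadratic bounds are known for one round of communication [2], for one pass over a data stream [8], and for binary first-order oracles [3]. There are also bounds of order $d^2L$ for exact problems on matrices with $L$-bit integer entries [7, 17]. Recovering an exact answer from an approximate one requires about $dL$ digits, so these again amount to about $d$ bits per digit. To the best of our knowledge, the gap between $d$ and $d^2$ bits per digit has not been closed in the literature.

Our purpose is to show that the correct power is $d^2$. For large $d$ and $\epsilon\le d^{-24}$, every method for (1.1) must exchange

$$\Omega\big(d\log(1/\epsilon)\min\{d,\log(1/\epsilon)\}\big)\tag{1.3}$$

bits in the worst case. We place no restriction on the local computations, the number of rounds, or the meaning of the messages. Thus (1.3) covers the accelerated, quantized, and variable metric versions of (1.2), as well as interior point methods.

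The hard instances are ill-conditioned least-squares problems. For quadratic objectives and $\epsilon\le2^{-d}$, no method improves by more than a constant factor on sending one whole function to the other agent. For general convex functions in the same range, cutting planes are optimal up to a factor $\log d$. We do not claim that (1.3) is sharp for larger $\epsilon$.

The proof has two parts. First, we hide a well-conditioned linear system in the low-order digits of products of matrices held by different agents. A Fourier estimate shows that learning the action of a hidden matrix on many directions is expensive. This is not enough by itself, because the solution reveals the action on only one direction. Second, we show that a short stretch of communication cannot produce many new digits of the solution. If it could, one agent could resample its data and repeat that stretch many times, revealing a new direction each time.

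Several ingredients have known antecedents. The oscillatory estimate is a continuous form of the inner product bound of Chor and Goldreich [6]. Fourier analysis was applied to matrix problems over finite fields in [15], and the splitting into high and low frequencies is in the spirit of [11]. Restarting an interaction from an intermediate state is a standard device in cryptography [14].

## 2. Preliminaries.

In this section, we specify the model and construct the hard problem. Logarithms are to base 2. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The letter $K$ denotes an absolute constant whose value may change between occurrences.

In a *protocol of length $N$*, two agents with a shared random seed exchange $N$ bits. The seed and the previous bits determine who speaks. Each bit is a measurable function of the seed, the previous bits, and the speaker's data. Agent 1 then produces an answer, which must be correct with probability at least $2/3$ on every admissible instance. We extend the rules arbitrarily to inadmissible data, and pad protocols with zeros when convenient.

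We use the standard product property [13]. For a fixed shared seed, the probability of a transcript $\pi$ is

$$f_\pi(\text{data of agent 1})\,g_\pi(\text{data of agent 2}),\qquad 0\le f_\pi,g_\pi\le1,\qquad \sum_\pi f_\pi g_\pi=1.\tag{2.1}$$

This remains true if the agents also use private randomness.

We consider the least protocol lengths for three tasks.

- $N_{\rm conv}(d,\epsilon)$: agent $i$ knows $\theta_i$ in (1.1). The answer $\hat x\in\mathbb B$ must satisfy $(\theta_1+\theta_2)(\hat x)\le\min_{\mathbb B}(\theta_1+\theta_2)+\epsilon$.
- $N_{\rm quad}(d,\epsilon)$: the same task for $\theta_i(x)=\frac14|M_ix-h_i|^2$, where $\|M_i\|\le1$ and $|h_i|\le1$. These functions are 1-Lipschitz on $\mathbb B$.
- $N_{\rm lin}(d,\kappa,\delta)$: agent 1 knows the first $\lceil d/2\rceil$ equations of a $d\times d$ system $Mx=h$, and agent 2 knows the others. The singular values of $M$ lie in $[1/\kappa,1]$, and the solution $x^*$ lies in $\mathbb B$. The answer must satisfy $|\hat x-x^*|\le\delta$.

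A *grid of side $s$* is the standard partition of a Euclidean space into half-open cubes of side $s$. We need three familiar facts; see [18, Chapter 4].

**(F1)** A ball of radius $R$ in an $l$-dimensional normed space contains an $s$-net of at most $(1+2R/s)^l$ points.

**(F2)** A Euclidean ball of radius $\lambda s\sqrt l$ in $\Re^l$ has volume at most $(5\lambda s)^l$. Consequently it meets at most $(5\lambda+5)^l$ cubes of the grid of side $s$.

**(F3)** A $k\times k$ matrix with independent entries uniform on $[-\frac12,\frac12]$ has expected spectral norm $O(\sqrt k)$. Hence there is an absolute constant $c_0\in(0,1]$ such that, with $\gamma=c_0/\sqrt k$, the symmetric convex set

$$\mathcal Z=\{Z\in[-\tfrac12,\tfrac12]^{k\times k}:\ \|\gamma Z\|\le\tfrac12\}$$

has volume at least $1/2$.

Our parameters are positive integers $r$ and $m$, together with

$$k=1024r,\qquad \ell=16r,\qquad D=6144k,\qquad \eta=2^{-m},\qquad m\ge2\log k.\tag{2.2}$$

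We also use $\rho=2^{-g}$, where $g$ is a sufficiently large absolute integer. The constants $K$ never depend on $\rho$. We first choose $\rho$ small in terms of these constants, and then assume that $r$ is large in terms of $\rho$.

A *masked matrix* is generated as follows. Choose $X$, $Y$, and $Z$ independently and uniformly from $[-\frac12,\frac12]^{D\times k}$, $[-\frac12,\frac12]^{k\times D}$, and $\mathcal Z$, respectively, and set

$$C=YX+\eta Z.\tag{2.3}$$

Take two independent copies $(X_i,Y_i,Z_i,C_i)$, $i=1,2$, and further independent vectors $a_1,a_2$ uniform on $[0,1]^k$. Write $i'=3-i$. Agent $i$ receives

$$(Y_i,\ a_i,\ C_i,\ X_{i'}).\tag{2.4}$$

Thus the two factors masking $Z_i$ belong to different agents. Put $S_i=\gamma Z_i$, and define the affine subspaces

$$V_i=\{z=(z_1,z_2)\in\Re^k\times\Re^k:\ z_i=S_iz_{i'}+a_i\}.\tag{2.5}$$

**LEMMA 2.1.** *The subspaces $V_1$ and $V_2$ meet in a single point $z^*$, and the following statements hold.*

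(i) *We have $|z^*|\le3\sqrt k$. Given all the matrices, $z^*$ has a density bounded by $(3/2)^{2k}$.*

(ii) *In a grid of any side, at most $K^k$ cubes meet both $V_1$ and $V_2$.*

(iii) *Let $d\ge2(k+D)$ and $\kappa\ge d^42^m$. From (2.4), the agents can form without communication an admissible instance for $N_{\rm lin}(d,\kappa,\delta)$ whose solution has $z^*/(4\sqrt k)$ as its first $2k$ coordinates.*

*Proof.* Let $Tz=(S_1z_2,S_2z_1)$ and $a=(a_1,a_2)$. Then $\|T\|\le1/2$, and the equations in (2.5) read $(I-T)z=a$. Hence $z^*$ is unique and $|z^*|\le2|a|\le3\sqrt k$. Its conditional density is at most $|\det(I-T)|\le(3/2)^{2k}$. This proves (i).

Suppose that a cube of diameter $\Delta$ contains $z'\in V_1$ and $z''\in V_2$. Then $|(I-T)z'-a|\le\frac32\Delta$, so $|z'-z^*|\le3\Delta$. Assertion (ii) follows from (F2).

For (iii), introduce unknowns $y_1,y_2\in\Re^D$. Agent $i$ forms the equations

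$$y_{i'}-\frac1DX_{i'}z_i=0,\qquad \frac\eta\gamma z_i-C_iz_{i'}+DY_iy_i=\frac\eta\gamma a_i.\tag{2.6}$$

Eliminating $y_1,y_2$ and using (2.3) gives (2.5). Each of the remaining $d-2(k+D)$ unknowns is set to zero by one more equation. These equations are divided so that the agents have the required numbers of rows.

Let $M_0$ be the resulting matrix. Its entries are at most $D$ in absolute value, so $\|M_0\|\le d^2$. Now replace the right-hand side by an arbitrary unit vector. Since $\|X_i\|,\|Y_i\|\le D/2$, the same elimination gives

$$|(I-T)z|\le\frac\gamma\eta\Big(1+\frac{D^2}2\Big)\le\frac{D^2}\eta,\qquad |y|\le\frac{|z|}2+1.$$

Thus $\|M_0^{-1}\|\le4D^2/\eta\le d^2/\eta$. The solution of (2.6) satisfies $|y|\le|z^*|/2$, so its norm is at most $4\sqrt k$. Dividing the matrix by $d^2$ and the right-hand side by $4d^2\sqrt k$ proves (iii). $\square$

## 3. Some properties.

In this section, we show that a protocol can locate $z^*$ only slowly. The first lemma concerns a single masked matrix. It bounds the probability that, after $k^2m$ bits, $Z$ can be placed in a set of small volume.

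Throughout, $\tau=\rho^2$. A *list* is a union of cubes of the grid of side $\tau$ in $\Re^{k\times k}$, each of which meets $\mathcal Z$.

**LEMMA 3.1.** *Let $(X,Y,Z,C)$ be as in (2.3). Two parties holding $(X,C)$ and $(Y,C)$ exchange at most $k^2m$ bits, possibly using private randomness. Let $\Gamma$ be a list of volume at most $v$, chosen as a measurable function of $X$, $C$, and the transcript. Then*

$$\Pr(Z\in\Gamma)\le K^{k^2}\tau^{-2rk}\,v.\tag{3.1}$$

*Proof.* Write $e(s)=e^{2\pi\mathrm is}$, and define Fourier transforms with this character. Let

$$\Phi(Z)=\prod_{a,b}\Big(\frac{\sin\pi Z_{ab}}{\pi Z_{ab}}\Big)^2,\qquad \Phi_\tau(Z)=\tau^{-k^2}\Phi(Z/\tau).$$

Then $\int\Phi=1$ and $\hat\Phi(\Xi)=\prod_{a,b}(1-|\Xi_{ab}|)_+$. The translates of $\hat\Phi$ by integer matrices sum to one.

For a list $\Gamma$, put $F=5^{k^2}1_\Gamma*\Phi_\tau$. Since $\int_0^{1/2}(\sin\pi s/\pi s)^2ds\ge1/5$, we have $F\ge1_\Gamma$. Moreover, $|\hat F|\le5^{k^2}v$, and $\hat F$ is supported in the box $\mathcal B=[-1/\tau,1/\tau]^{k\times k}$.

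The density of $(X,Y,C)$ is at most $2\eta^{-k^2}$, and $|C_{ab}|\le D/2$. By (2.1),

$$\Pr(Z\in\Gamma)\le2\eta^{-k^2}\sum_\pi\iiint f_\pi(X,C)\,g_\pi(Y,C)\,F_{\pi,X,C}\Big(\frac{C-YX}\eta\Big)\,dX\,dY\,dC.\tag{3.2}$$

Here $X$ and $Y$ range over their unit cubes, $C$ ranges over $[-D/2,D/2]^{k\times k}$, and the subscripts record the dependence of $F$ on the list.

We split $F$ according to the singular values $\sigma_1(\Xi)\ge\cdots\ge\sigma_k(\Xi)$ of the frequency. Let $\mathcal P$ be the set of integer matrices $P$ such that $P+[-1,1]^{k\times k}$ contains some $\Xi\in\mathcal B$ with $\sigma_{r+1}(\Xi)\le1$. Define

$$F^{\rm lo}=\sum_{P\in\mathcal P}F*\big(e(\langle P,\cdot\rangle)\Phi\big),\qquad F^{\rm hi}=F-F^{\rm lo}.$$

The transform of $F^{\rm hi}$ is bounded by $5^{k^2}v$. It vanishes unless $\Xi\in\mathcal B$ and $\sigma_{r+1}(\Xi)>1$.

*The low part.* Each $P\in\mathcal P$ is within Frobenius distance $2k$ of a matrix of rank at most $r$ and Frobenius norm at most $k/\tau$. We cover these matrices by a factorization argument, as in [5]. Write such a matrix as $UV$, with $U\in\Re^{k\times r}$, $\|U\|\le1$, and $\|V\|_F\le k/\tau$. Take a spectral $(\tau/2)$-net for $U$ and a Frobenius $(k/2)$-net for $V$. By (F1), their products give at most $(5/\tau)^{2rk}$ Frobenius balls of radius $k$ covering all such matrices. Fact (F2) now yields

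$$|\mathcal P|\le K^{k^2}\tau^{-2rk}.\tag{3.3}$$

Each one-dimensional factor of $\Phi_\tau*\Phi$ is bounded by $K/(1+s^2)$, uniformly for $\tau\le1$. Indeed, it is bounded by one, and both convolved probability densities are at most $1/(\pi s)^2$ at $s$. Since $\Gamma\subset[-2,2]^{k\times k}$, it follows that

$$|F^{\rm lo}(Z)|\le|\mathcal P|\,(F*\Phi)(Z)\le K^{k^2}\tau^{-2rk}v\prod_{a,b}\frac1{1+Z_{ab}^2}.\tag{3.4}$$

The right-hand side does not depend on the list. Insert it into (3.2), use $\sum_\pi f_\pi g_\pi=1$, and integrate over all $C\in\Re^{k\times k}$. The contribution of $F^{\rm lo}$ is at most $K^{k^2}\tau^{-2rk}v$.

*The high part.* We claim that, if $|f|,|g|\le1$ and $\sigma_r(\Xi)\ge1$, then

$$\Big|\iint f(X)g(Y)\,e(-\langle\Xi,YX\rangle/\eta)\,dX\,dY\Big|\le e^{\pi Dk/2}\eta^{rD/2},\tag{3.5}$$

where the integral is over the two unit cubes.

Extend $f$ and $g$ by zero. Then $|f(X)|\le e^{\pi Dk/4}e^{-\pi\|X\|_F^2}$, and likewise for $g$. If $\Xi=\sum_s\sigma_su_sv_s^T$ is a singular value decomposition, then

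$$\langle\Xi,YX\rangle=\sum_s\sigma_s(Y^Tu_s)^T(Xv_s).$$

Use the vectors $Xv_s$ and $Y^Tu_s$ as new orthogonal coordinates, and fix those with $s>r$. By Plancherel's theorem, the remaining oscillatory kernel defines an operator on $L^2(\Re^{rD})$ of norm $\prod_{s\le r}(\eta/\sigma_s)^{D/2}\le\eta^{rD/2}$. The Gaussian factors in the free variables have $L^2$ norm at most one, and those in the fixed variables integrate to one. This proves (3.5).

Now express $F^{\rm hi}$ in (3.2) by Fourier inversion. For fixed $\pi$, $C$, and $\Xi$, its Fourier coefficient depends on $X$ but not on $Y$, so it can be absorbed into $f$ in (3.5). There are at most $\eta^{-k^2}$ transcripts, and $rD/2=3k^2$. Hence the contribution of $F^{\rm hi}$ is at most

$$2\eta^{-2k^2}D^{k^2}(2/\tau)^{k^2}\,5^{k^2}v\;e^{\pi Dk/2}\eta^{3k^2}=2v\big(10e^{3072\pi}D\eta/\tau\big)^{k^2}.$$

Since $D\eta\le6144/k$, this is at most $2v$ for large $r$. The assertion (3.1) follows. $\square$

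The next lemma turns approximate matrix-vector products into a short list.

**LEMMA 3.2.** *Let $u_s,v_s\in\Re^k$, $1\le s\le\ell$. Suppose that $|u_s|\le1$ and that $u_s$ has distance at least $\rho/2$ from the span of $u_1,\dots,u_{s-1}$. Then*

$$\mathcal E=\{Z\in\mathcal Z:\ |\gamma Zu_s-v_s|\le2\rho^2\ \text{ for all } s\}$$

*is contained in a list of volume at most $K^{k^2}\rho^{\ell k}$.*

*Proof.* The grid cubes meeting $\mathcal E$ lie in $\mathcal E+[-\tau,\tau]^{k\times k}$. A maximal packing by translates of $\frac\tau2\mathcal Z$, together with (F3), shows that $[-\tau,\tau]^{k\times k}$ is covered by at most $2\cdot5^{k^2}$ translates of $\tau\mathcal Z$. It therefore suffices to bound the volume of $\mathcal E+\tau\mathcal Z$.

Every $Z$ in this set satisfies $\|\gamma Z\|\le1$ and $|\gamma Zu_s-v_s|\le3\rho^2$. Apply the Gram–Schmidt process to $u_1,\dots,u_\ell$, and complete the result to an orthonormal basis $e_1,\dots,e_k$. For $s\le\ell$, once $Ze_1,\dots,Ze_{s-1}$ are fixed, $Ze_s$ lies in a ball of radius $6\rho/\gamma$. For $s>\ell$, it lies in a ball of radius $1/\gamma$. By (F2), these balls have volumes at most $K^k\rho^k$ and $K^k$, respectively. Fubini's theorem completes the proof. $\square$

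We now define a measure of progress. Fix a deterministic protocol acting on the data (2.4), and let $\Pi_t$ denote its first $t$ bits. Put

$$W=(X_1,C_1,X_2,C_2),\qquad \omega_i=(Y_i,a_i).$$

The variable $W$ is used for conditioning; neither agent knows all of it. Given $W$, the variables $\omega_1$ and $\omega_2$ are independent, and $V_i$ is determined by $\omega_i$. By (2.1), they remain independent given $(W,\Pi_t)$.

Let $\mu_t$ be the conditional law of $z^*$ given $(W,\Pi_t)$. The grids $\mathcal Q_j$ of side $\rho^j$ in $\Re^{2k}$, $j\ge0$, are nested. Let $Q_j\in\mathcal Q_j$ be the cube containing $z^*$. We say that *level $j$ is resolved at time $t$* if

$$\mu_t(Q_{j+1})>\rho^{k/8}\mu_t(Q_j).\tag{3.6}$$

**LEMMA 3.3.** (i) *Level 0 is resolved at time 0 with probability at most $2^{-k}$.*

(ii) *Let $\hat z$ be a function of $\Pi_t$. The probability that $|\hat z-z^*|\le\sqrt k\rho^{j+1}$ while level $j$ is unresolved at time $t$ is at most $2^{-k}$.*

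*Proof.* Lemma 2.1(i) gives $\mu_0(Q_1)\le(3\rho/2)^{2k}$. If level 0 is resolved at time 0, then $\mu_0(Q_0)\le K^k\rho^k$. There are at most $K^k$ possible cubes $Q_0$, so this event has probability at most $K^k\rho^k$.

On the event in (ii), $Q_{j+1}$ is one of at most $K^k$ cubes determined by $\Pi_t$, and $\mu_t(Q_{j+1})\le\rho^{k/8}$. Its probability is therefore at most $K^k\rho^{k/8}$. Both bounds are at most $2^{-k}$ for small $\rho$. $\square$

The central estimate is that $km$ bits almost never advance the protocol by two levels.

**LEMMA 3.4.** *Let $b=km$, $0\le t\le rb$, and $0\le j\le r$. Let $E$ be the event that level $j$ is unresolved at time $t$, while levels $j$ and $j+1$ are both resolved at time $t+b$. Then $\Pr(E)\le2^{-k}$.*

*Proof.* Suppose that $\Pr(E)>2^{-k}$. We shall construct a protocol that contradicts Lemma 3.1.

*Step 1. Resampling the data of one agent moves the solution.* Condition on $(W,\Pi_t)$, and let $P_i$ be the conditional law of $\omega_i$. For $Q\in\mathcal Q_j$, define

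$$A_i(Q)=\{\omega_i:V_i\cap Q\ne\emptyset\},\qquad p_i(Q)=P_i(A_i(Q)).$$

Conditional independence and Lemma 2.1(ii) give an absolute constant $K_1\ge1$ such that

$$\mu_t(Q)\le p_1(Q)p_2(Q),\qquad \sum_{Q\in\mathcal Q_j}p_1(Q)p_2(Q)\le K_1^k.\tag{3.7}$$

A *child* of $Q$ is a cube $Q'\in\mathcal Q_{j+1}$ contained in $Q$. We call it *popular for $\omega_i$* if, with $\omega_i$ held fixed,

$$P_{i'}\{\omega_{i'}:z^*\in Q'\}>\rho^{k/32}p_{i'}(Q).$$

For each $\omega_i$, at most $\rho^{-k/32}$ children of $Q$ are popular, and none is popular unless $\omega_i\in A_i(Q)$. Thus the numbers $h_i(Q')=P_i\{Q'\text{ is popular for }\omega_i\}$ satisfy

$$\sum_{Q'\subset Q}h_i(Q')\le\rho^{-k/32}p_i(Q).$$

Consider the event that $Q_j=Q$, level $j$ is unresolved at time $t$, and $Q_{j+1}$ is popular for both $\omega_1$ and $\omega_2$. By independence and the Cauchy–Schwarz inequality, its conditional probability is at most

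$$\begin{aligned}\sum_{Q'\subset Q}\min\{\rho^{k/8}\mu_t(Q),\,h_1(Q')h_2(Q')\}&\le\big(\rho^{k/8}\mu_t(Q)\big)^{1/2}\sum_{Q'\subset Q}\big(h_1(Q')h_2(Q')\big)^{1/2}\\&\le\rho^{k/32}p_1(Q)p_2(Q).\end{aligned}$$

By (3.7), the sum over $Q$ is at most $K_1^k\rho^{k/32}$, which is at most $2^{-k-1}$ for small $\rho$. After exchanging the roles of the agents if necessary, the event

$$E'=E\cap\{Q_{j+1}\text{ is not popular for }\omega_2\}$$

therefore has probability at least $2^{-k-2}\ge4^{-k}$.

*Step 2. Choice of a cube.* For fixed $(W,\Pi_t,\omega_2)$, put

$$q(Q)=\frac{P_1\{\omega_1:\ E'\text{ holds and }z^*\in Q\}}{p_1(Q)},$$

with $q(Q)=0$ if $p_1(Q)=0$. Then $0\le q(Q)\le1$, and $q(Q)=0$ unless $\omega_2\in A_2(Q)$. Moreover,

$$\Pr(E')=\mathbb E\sum_Qp_1(Q)q(Q).$$

Let $q_0=\frac12(4K_1)^{-k}$. By (3.7), the terms with $q(Q)<q_0$ contribute at most $\frac124^{-k}$. Hence $\sum_Q\Pr(q(Q)\ge q_0)\ge\frac124^{-k}$. By Lemma 2.1(i) and (F2), at most $K^k\rho^{-2rk}$ cubes contribute to this sum. We may therefore fix a nonrandom cube $Q\in\mathcal Q_j$ such that

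$$\Pr(q(Q)\ge q_0)\ge K^{-k}\rho^{2rk}.\tag{3.8}$$

*Step 3. Repetition of the next $b$ bits.* We define a protocol for the masked matrix $Z_2$. The pair $(X_1,C_1)$ is independent of $(X_2,Y_2,Z_2)$ and is made public.

The first party holds $(X_2,C_2)$ and thus knows $W$. It samples $\omega_1$ from its conditional law given $(X_1,C_1)$. The second party holds $(Y_2,C_2)$ and samples $a_2$. They act as agents 1 and 2 for $t$ bits, so that $(W,\Pi_t,\omega_2)$ has its original distribution.

Next, the first party draws $\omega_1^0,\dots,\omega_1^\ell$ independently from $P_1(\,\cdot\mid A_1(Q))$. This law depends only on $(W,\Pi_t)$; where it is undefined, an arbitrary law is used. For each $s=0,\dots,\ell$, the parties restart the original protocol at $\Pi_t$ and run it for $b$ bits, using $\omega_1^s$ and the unchanged $\omega_2$. The total length is

$$t+(\ell+1)b\le(17r+1)km\le k^2m.\tag{3.9}$$

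Let $z^s=(z_1^s,z_2^s)$ be the solution associated with $(W,\omega_1^s,\omega_2)$. Let $c^s=(c_1^s,c_2^s)$ be the center of the cube of $\mathcal Q_{j+2}$ containing it. All the points $z^s$ belong to the same subspace $V_2$. We call repetition $s$ *good* if $E'$ holds for $(W,\omega_1^s,\omega_2)$, if $z^s\in Q$, and, when $s\ge1$, if

$$\operatorname{dist}\big(z_1^s,\operatorname{aff}\{c_1^0,\dots,c_1^{s-1}\}\big)\ge\sqrt k\rho^{j+1}.\tag{3.10}$$

Fix $(W,\Pi_t,\omega_2)$ with $q(Q)\ge q_0$, and fix the earlier repetitions. The first two requirements hold with probability $q(Q)$.

If (3.10) fails, then $z^s$ is within $2\sqrt k\rho^{j+1}$ of a fixed affine subspace of dimension less than $\ell$. This subspace is the image of the affine hull in (3.10) under $u\mapsto(u,S_2u+a_2)$. The projection of $Q$ onto it lies in a ball of radius $\sqrt k\rho^j$, which has a $\sqrt k\rho^{j+1}$-net of at most $(3/\rho)^\ell$ points. By (F2), a point $z^s\in Q$ violating (3.10) lies in one of at most $K^k\rho^{-\ell}$ specified children of $Q$.

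On $E'$, the child containing $z^s$ is not popular for $\omega_2$. Each such child has probability at most $\rho^{k/32}$ under the sampling law. Since $\ell=k/64$, repetition $s$ is good with conditional probability at least

$$q_0-K^k\rho^{k/64}\ge q_0/2,$$

provided that $\rho$ is small. Together with (3.8), this gives

$$\Pr(\text{all repetitions are good})\ge K^{-k}\rho^{2rk}(q_0/2)^{\ell+1}\ge K^{-k^2}\rho^{2rk}.\tag{3.11}$$

*Step 4. Construction of a list.* Let $\mu^s$ be the measure $\mu_{t+b}$ of the original protocol, evaluated at $W$ and the transcript of repetition $s$. If that repetition is good, two applications of (3.6) show that the cube $Q''\in\mathcal Q_{j+2}$ containing $z^s$ satisfies

$$Q''\subset Q,\qquad \mu^s(Q'')>\rho^{k/4}\mu^s(Q).$$

At most $\rho^{-k/4}$ cubes have these properties. Hence $W$ and the transcripts determine at most $\rho^{-(\ell+1)k/4}$ candidates for the tuple $(c^0,\dots,c^\ell)$.

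For each candidate, set

$$u_s=\frac{c_1^s-c_1^0}{\sqrt k\rho^j},\qquad v_s=\frac{c_2^s-c_2^0}{\sqrt k\rho^j},\qquad 1\le s\le\ell.$$

Keep the candidates that satisfy the hypotheses of Lemma 3.2, and let $\Gamma$ be the union of the resulting lists. Its volume is at most

$$K^{k^2}\rho^{\ell k-(\ell+1)k/4}\le K^{k^2}\rho^{\ell k/2}=K^{k^2}\rho^{8rk}.\tag{3.12}$$

Suppose that all repetitions are good, and consider the true tuple of centers. They lie in $Q$, so $|u_s|\le1$. We also have $|c_i^s-z_i^s|\le\frac12\sqrt k\rho^{j+2}$. Therefore (3.10) gives the separation required in Lemma 3.2, and the identities $z_2^s-z_2^0=S_2(z_1^s-z_1^0)$ give $|S_2u_s-v_s|\le2\rho^2$. Thus $Z_2\in\Gamma$.

By (3.9), Lemma 3.1 applies for each fixed value of $(X_1,C_1)$. Combining it with (3.11) and (3.12), and recalling that $\tau=\rho^2$, we obtain

$$K^{-k^2}\rho^{2rk}\le\Pr(Z_2\in\Gamma)\le K^{k^2}\rho^{-4rk}\rho^{8rk}.$$

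Since $k=1024r$, this bounds $1/\rho$ by an absolute constant that does not depend on $\rho$. For sufficiently small $\rho$ we have a contradiction. $\square$

## 4. The main result.

We first derive the bound for linear systems, and then apply it to (1.1).

**THEOREM 4.1.** *There are absolute positive constants $c$, $d_0$, and $\delta_0$ such that, for $d\ge d_0$, $\kappa\ge d^6$, and $0<\delta\le\delta_0$,*

$$N_{\rm lin}(d,\kappa,\delta)\ge c\,d\log\kappa\,\min\{d,\log(1/\delta)\}.\tag{4.1}$$

*If in addition $\delta\le2^{-d}$, then*

$$N_{\rm lin}(d,\kappa,\delta)=\Theta\big(d^2\log\kappa+d\log(1/\delta)\big).\tag{4.2}$$

*Proof.* Choose the largest $r$ for which $2(k+D)\le d$. Then $r$ and $k$ are of order $d$. Put

$$m=\lfloor\log(\kappa/d^4)\rfloor,\qquad J=\min\Big\{r,\Big\lfloor\frac1g\log\frac1{8\delta}\Big\rfloor\Big\}.$$

For suitable $d_0$ and $\delta_0$, we have $m\ge2\log k$, $m\ge\frac14\log\kappa$, and $J\ge2$.

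Apply a protocol of length $N$ to the random system of Lemma 2.1(iii). By averaging, we can fix the seed so that the success probability is still at least $2/3$. On success, agent 1 knows $z^*$ to within $4\sqrt k\delta\le\frac12\sqrt k\rho^J$.

Let agent 1 project its estimate onto the ball of radius $3\sqrt k$ and announce the nearest point $\hat z$ of a fixed $\frac12\sqrt k\rho^J$-net of that ball. By (F1), the extended protocol has length

$$N'\le N+2k(gJ+4).$$

Its transcript determines $\hat z$, and $|\hat z-z^*|\le\sqrt k\rho^J$ with probability at least $2/3$.

Suppose that $N'\le(J-1)b$, where $b=km$. Since $(J^2+J+1)2^{-k}<2/3$, Lemmas 3.3 and 3.4 show that some outcome has all the following properties:

- Level 0 is unresolved at time 0.
- Levels $0,\dots,J-1$ are resolved at time $(J-1)b$.
- The event of Lemma 3.4 does not occur for any $j\le J-2$ and $t\in\{0,b,\dots,(J-2)b\}$.

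For this outcome, let $j(t)$ be the first level in $\{0,\dots,J-1\}$ that is unresolved at time $t$, or $J$ if there is none. The three properties give

$$j(0)=0,\qquad j((J-1)b)=J,\qquad j(t+b)\le j(t)+1,$$

which is impossible. Hence

$$N>(J-1)km-2k(gJ+4)\ge\tfrac14Jkm$$

for large $d_0$. This proves (4.1).

For $\delta\le2^{-d}$, (4.1) gives the first term of the lower bound in (4.2). For the second term, take $M=I$ and let agent 1's right-hand side be zero. Let agent 2's right-hand side be uniform on a $3\delta$-separated subset of its unit ball, with at least $(3\delta)^{-\lfloor d/2\rfloor}$ points. For a fixed seed there are at most $2^N$ possible answers, so $2^N\ge\frac23(3\delta)^{-\lfloor d/2\rfloor}$.

The upper bound follows from classical iterative refinement [19]. Using $O(d^2\log\kappa)$ bits, agent 1 obtains $\tilde M$ with $\|\tilde M-M\|\le\kappa^{-3}$. Then $\|\tilde M^{-1}\|\le2\kappa$. Start from $x^0=0$, and suppose that both agents know $x^s$ with $|x^s-x^*|\le\kappa^{-s}$. Agent 2 sends its part of the residual $h-Mx^s$ with error at most $\kappa^{-s-3}$. Agent 1 applies $\tilde M^{-1}$ to the assembled residual and sends the correction with error at most $\kappa^{-s-3}$. The new iterate satisfies

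$$|x^{s+1}-x^*|\le2\kappa\cdot2\kappa^{-s-3}+\kappa^{-s-3}\le\kappa^{-s-1}.$$

By (F1), each step takes $O(d\log\kappa)$ bits, and $\lceil\log(1/\delta)/\log\kappa\rceil$ steps suffice. This proves (4.2). $\square$

**THEOREM 4.2.** *There are absolute positive constants $c$, $c'$, and $d_0$ such that, for $d\ge d_0$ and $0<\epsilon\le d^{-24}$,*

$$N_{\rm conv}(d,\epsilon)\ge N_{\rm quad}(d,\epsilon)\ge c\,d\log(1/\epsilon)\min\{d,\log(1/\epsilon)\}.\tag{4.3}$$

*If in addition $\epsilon\le2^{-d}$, then $N_{\rm quad}(d,\epsilon)=\Theta(d^2\log(1/\epsilon))$, and*

$$c\,d^2\log(1/\epsilon)\le N_{\rm conv}(d,\epsilon)\le c'd^2\log d\,\log(1/\epsilon).\tag{4.4}$$

*Proof.* Put $\kappa=\epsilon^{-1/4}\ge d^6$. Given an admissible linear system, let agent $i$ form $\theta_i(x)=\frac14|M_ix-h_i|^2$ from its own equations. Then $\|M_i\|\le1$, $|h_i|\le1$, and

$$\theta_1(x)+\theta_2(x)=\tfrac14|M(x-x^*)|^2\ge\frac{|x-x^*|^2}{4\kappa^2}.$$

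The minimum over $\mathbb B$ is zero. An $\epsilon$-minimizer is therefore within $2\kappa\sqrt\epsilon=2\epsilon^{1/4}$ of $x^*$. Thus

$$N_{\rm quad}(d,\epsilon)\ge N_{\rm lin}(d,\epsilon^{-1/4},2\epsilon^{1/4}),$$

and (4.3) follows from (4.1).

For the quadratic upper bound, agent 2 sends the entries of $M_2^TM_2$ and $M_2^Th_2$, each to accuracy $\epsilon/d$. This takes $O(d^2\log(d/\epsilon))$ bits. Up to an additive constant, agent 1 then knows the objective on $\mathbb B$ to within $\epsilon/2$, and it minimizes this approximation.

For the upper bound in (4.4), we use [17, Theorem 1.12]. In the case of two agents, it states the following. If they hold convex sets $\mathcal K_1,\mathcal K_2$ in a ball of radius $R$ in $\Re^l$, then $O(l^2\log(Rl/\epsilon)\log l)$ bits suffice to find a point within $\epsilon$ of $\mathcal K_1\cap\mathcal K_2$ at which a given linear objective exceeds its minimum on that intersection by at most $\epsilon$. Apply this to the objective $t_1+t_2$ and the sets

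$$\mathcal K_i=\{(x,t_1,t_2)\in\mathbb B\times[-1,1]^2:\ \theta_i(x)-\theta_i(0)\le t_i\}.$$

By the Lipschitz assumption, projecting the resulting $x$ onto $\mathbb B$ gives objective error $O(\epsilon)$. Rescaling $\epsilon$ by a constant completes the proof. $\square$

Theorem 4.2 also limits the linear rate of any replacement for (1.2). Suppose that a method exchanges at most $wd$ bits per iteration. Suppose also that, for every $n$, it guarantees error at most $C_dq^n$ after $n$ iterations on all the quadratic problems above, where $0<q<1$ and $C_d$ may depend arbitrarily on $d\ge d_0$. Letting $n\to\infty$ in (4.3) gives

$$\log(1/q)\le\frac{w}{c\,d}.$$

Hence, with a fixed number of bits per coordinate and iteration, a guarantee that is uniform over all problems requires asymptotically at least a constant multiple of $d$ iterations for each digit of accuracy.
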